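# Opial's condition does not imply demiclosedness for asymptotically nonexpansive mappings on bounded closed convex sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We construct a Banach space satisfying Opial's condition and an asymptotically nonexpansive self-mapping $T$ of a bounded closed convex set for which $I-T$ is not demiclosed at $0$. The set is not weakly compact, and the Lipschitz bounds of $T^n$ may tend to $1$ at any prescribed rate. The mapping is asymptotically regular and has a unique fixed point, but every other orbit converges weakly to a point which is not fixed. In the positive direction, we prove demiclosedness for uniformly continuous total asymptotically nonexpansive self-mappings of closed convex sets in two classes of Opial spaces: those isomorphic to uniformly convex spaces, and those with a basis of suppression constant $1$ and unconditional constant less than $2$. The bound $2$ is sharp. Finally, for every gauge $\zeta$ with $\zeta(t)/t\to\infty$ as $t\to0$, we construct a uniformly continuous, fixed point free, total asymptotically nonexpansive self-mapping of a bounded closed convex set in a reflexive space.

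**KEYWORDS:** Opial's condition, demiclosedness principle, three-step mean value iterative scheme, total asymptotically nonexpansive mapping, reflexive space

## INTRODUCTION

Opial isolated a condition on a Banach space which identifies the weak limits of successive approximations [1]. His argument shows that, under this condition, $I-T$ is demiclosed for every nonexpansive $T$. It needs neither uniform convexity of the space nor compactness of the domain. Goebel and Kirk introduced asymptotically nonexpansive mappings [2], and Bose extended Opial's convergence theorem to them [3]. Schu treated a one-step averaged iteration [4], and Suantai [5] and Nilsrakoo and Saejung [6] treated three-step iterations. Zuo [7] studied the following scheme for the total asymptotically nonexpansive mappings of Alber, Chidume and Zegeye [8].

**Algorithm 1** Let $T$ be a self-mapping of a convex set $C$. Starting from $x_1\in C$, put

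$$\begin{aligned}
z_n&=a_nT^nx_n+(1-a_n)x_n,\\
y_n&=b_nT^nz_n+c_nT^nx_n+(1-b_n-c_n)x_n,\\
x_{n+1}&=\alpha_nT^ny_n+\beta_nT^nz_n+\gamma_nT^nx_n+(1-\alpha_n-\beta_n-\gamma_n)x_n,
\end{aligned}\tag{1}$$

where each right-hand side is a convex combination.

The weak convergence theorems in Refs. 3–7 assume uniform convexity in addition to Opial's condition. The step which shows that the limit is fixed is the demiclosedness principle. For asymptotically nonexpansive mappings, Xu proved this principle in uniformly convex spaces [9]. Lin, Tan and Xu proved it on weakly compact convex sets under the stronger, locally uniform, Opial condition [10], and Deng, Zhang and Cui extended that result to mappings of asymptotically nonexpansive type [11]. We know of no earlier example showing that anything beyond Opial's condition is needed.

Our main purpose is to give such an example, on a bounded closed convex set (Theorem 1). In it, scheme (1) converges weakly whenever $\sum_n(\alpha_n+\beta_n+\gamma_n)=\infty$, but the limit is not fixed unless $x_1$ is. We then prove demiclosedness for uniformly continuous total asymptotically nonexpansive mappings in two classes of Opial spaces (Theorem 2). One consequence is that, for this principle in Opial spaces, uniform convexity is needed only up to isomorphism.

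We also consider reflexivity. A recent preprint of OpenAI proves that reflexive spaces have the fixed point property for nonexpansive mappings [12]. By a theorem of Wiśnicki [13], superreflexive spaces then have it for continuous total asymptotically nonexpansive mappings. Theorem 3 shows that this extension fails in reflexive spaces, even with arbitrarily small error terms.

Two questions are not settled here. The domain in Theorem 1 is not weakly compact, and we do not decide whether Opial's condition suffices on weakly compact convex sets. The mapping in Theorem 3 is not claimed to be Lipschitzian, and we do not decide the fixed point problem for asymptotically nonexpansive mappings in reflexive spaces.

Several ideas are borrowed. The first construction starts from Lim's mapping of the simplex in $\ell_1$ [14]. Theorem 2 adapts Lin's argument for unconditional bases [15] and the concentration argument of Kalton and Randrianarivony [16]. The last construction uses a variant of Alspach's mapping [17], the renewal argument of Erdős, Feller and Pollard [18], and a truncation in the spirit of Kalton's embeddings into reflexive spaces [19].

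## PRELIMINARIES

All spaces are real, $\mathbb N=\{1,2,\dots\}$, and $a^+=\max\{a,0\}$. A *gauge* is a continuous strictly increasing function $\zeta:[0,\infty)\to[0,\infty)$ with $\zeta(0)=0$.

**Definition 1** A mapping $T:C\to C$ is *total asymptotically nonexpansive* if there are a gauge $\zeta$ and nonnegative null sequences $\{\mu_n\}$, $\{\nu_n\}$ with

$$\|T^nx-T^ny\|\leqslant\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\geqslant1).$$

It is *asymptotically nonexpansive* if $\|T^nx-T^ny\|\leqslant k_n\|x-y\|$ with $k_n\to1$. It is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for every $x\in C$.

**Definition 2** A Banach space satisfies *Opial's condition* if

$$\limsup_i\|z_i\|<\limsup_i\|z_i+z\|$$

whenever $z_i\to0$ weakly and $z\neq0$. The mapping $I-T$ is *demiclosed at $0$* if $x_i\to x$ weakly in $C$ and $\|x_i-Tx_i\|\to0$ imply $Tx=x$.

**Definition 3** A basis has *suppression constant $1$* if the projection $P_E$ onto any set $E$ of coordinates has norm at most $1$. Its *unconditional constant* is $\sup_E\|P_E-P_{E^c}\|$, which is then at most $2$.

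**Remark 1** If $\Gamma$ is a locally compact Hausdorff space, every bounded pointwise null sequence in $C_0(\Gamma)$ is weakly null. This follows from the Riesz representation theorem and dominated convergence.

## MAIN RESULTS

We begin with the construction for Theorem 1. Let $\Lambda=\mathbb N\times\mathbb N$ and $\omega(t,k)=2^{-k}$. We call $t$ the *row* of the index $(t,k)$. Put

$$\mathcal A_j=\Big\{A\subset\Lambda:\sum_{i\in A}\omega(i)\leqslant2^{j+1}\Big\}\qquad(j\geqslant1).$$

Each $\mathcal A_j$ contains the singletons, is closed under taking subsets, and is compact in $\{0,1\}^\Lambda$.

Consider arrays $x=(s,u_1,u_2,\dots)$ with $s=s(x)\in\mathbb R$ and $u_j\in\ell_1(\Lambda)$. We call $u_j$ the $j$th *component*. Define

$$|x|_j=\sup\Big\{\Big|\theta s+\sum_{i\in A}u_j(i)\Big|:A\in\mathcal A_j,\ \theta\in\{0,1\}\Big\},\qquad |x|=\sup_j|x|_j .$$

Let $X$ be the completion of the finitely supported arrays under $|\cdot|$. Its unit vectors form a basis with suppression constant $1$. Let $p=(1,0,0,\dots)$. An array as above belongs to $X$ exactly when $|x-s(x)p|_j\to0$.

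The hyperplane $X_0=\{s=0\}$ embeds isometrically in $C_0(\bigsqcup_j\mathcal A_j)$, the value of $x$ at $A\in\mathcal A_j$ being $\sum_Au_j$. The set

$$C=\Big\{x\in X:\ s\geqslant0,\ \ 0\leqslant u_j\leqslant\omega\ \text{ and }\ s+\sum_\Lambda u_j\leqslant1\ \text{ for all }j\Big\}$$

is bounded, closed and convex.

For $0\leqslant m\leqslant1$, let $g_k(m)$ be the length of $[0,m]\cap[2^{-k},2^{1-k}]$. Each $g_k$ is nondecreasing, $0\leqslant g_k\leqslant2^{-k}$, and

$$\sum_kg_k(m)=m,\qquad\sum_{k:\,g_k(m)>0}2^{-k}\leqslant2m.\tag{2}$$

Let $\eta_j=2^{-j-2}$ and $\kappa_j=1-2^{-j}$, so that $\kappa_{j+1}-\kappa_j=2\eta_j$. For $x\in C$, define $Tx=(s,v_1,v_2,\dots)$ as follows. For each $j$, compute

$$m_t=\sum_k\big(u_{j+1}(t,k)-\eta_j2^{-k}\big)^+\quad(t\geqslant1),\qquad
m_0=\min\Big\{\frac1j,\Big(\kappa_j-s-\sum_{t\geqslant1}m_t\Big)^+\Big\},\tag{3}$$

and put $v_j(t,k)=g_k(m_{t-1})$.

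Thus component $j+1$ is truncated, moved forward by one row, and stored as component $j$. If its total mass is too small, new mass enters through the first row.

**Lemma 1** *The mapping $T$ takes $C$ into $C$, and*

$$|Tx-Tx'|_j\leqslant|x-x'|_{j+1}\qquad(x,x'\in C,\ j\geqslant1).\tag{4}$$

*Proof*: Fix $j$, and use primes for the quantities attached to $x'$. Put

$$P=(s-s')^++\sum_{t\geqslant1}(m_t-m_t')^+,\qquad N=(s'-s)^++\sum_{t\geqslant1}(m_t'-m_t)^+ .$$

Let $A$ be the set on which both $u_{j+1}>\eta_j\omega$ and $u_{j+1}>u_{j+1}'$. Since $\sum_\Lambda u_{j+1}\leqslant1$, we have $\sum_A\omega\leqslant1/\eta_j=2^{j+2}$. Hence $A\in\mathcal A_{j+1}$, and (3) gives

$$P\leqslant(s-s')^++\sum_A(u_{j+1}-u_{j+1}')\leqslant|x-x'|_{j+1}.$$

By symmetry, $N$ has the same bound.

The number $m_0$ is a nonincreasing $1$-Lipschitz function of $s+\sum_{t\geqslant1}m_t$. This sum minus its primed counterpart equals $P-N$, so $(m_0-m_0')^+\leqslant(N-P)^+$. Also $\sum_k(g_k(m)-g_k(m'))^+=(m-m')^+$. Therefore, for all $B\subset\Lambda$ and $\theta\in\{0,1\}$,

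$$\theta(s-s')+\sum_B(v_j-v_j')\leqslant P+(N-P)^+=\max\{P,N\}.$$

Interchanging $x$ and $x'$ completes the proof of (4).

Taking $x'=sp$ gives $|Tx-sp|_j\leqslant|x-sp|_{j+1}+1/j\to0$, so $Tx\in X$. Finally, $0\leqslant v_j\leqslant\omega$ and

$$s+\sum_\Lambda v_j\leqslant\max\Big\{\kappa_j,\ s+\sum_{t\geqslant1}m_t\Big\}\leqslant1.$$

Thus $Tx\in C$. □

**Lemma 2** *Each coordinate functional other than $s$ vanishes on $T^n(C)$ for all sufficiently large $n$. Moreover, for every $\ell\in X^*$,*

$$\lim_n\ \sup_{x\in C}\big|\ell\big(T^nx-s(x)p\big)\big|=0.\tag{5}$$

*Proof*: Write $u_j^n$ for the components of $T^nx$, and put

$$\delta_j^n=\Big(\kappa_j-s-\sum_\Lambda u_j^n\Big)^+ .$$

For $n\geqslant1$, every row of $u_{j+1}^n$ has the form $(g_k(m))_k$. By (2), the truncation in (3) removes total mass at most $2\eta_j=\kappa_{j+1}-\kappa_j$. So, in the computation of $u_j^{n+1}$,

$$\Big(\kappa_j-s-\sum_{t\geqslant1}m_t\Big)^+\leqslant\delta_{j+1}^n .$$

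It follows that

$$m_0\leqslant\delta_{j+1}^n,\qquad\delta_j^{n+1}\leqslant\big(\delta_{j+1}^n-1/j\big)^+.\tag{6}$$

Iterating the second inequality gives $\delta_j^n\leqslant\big(1-\sum_{i=j}^{j+n-2}1/i\big)^+$. Hence there is $N_j$, independent of $x$, such that $\delta_j^n=0$ for $n\geqslant N_j$.

By the first inequality in (6), the first row of $u_j^n$ is zero for $n>N_{j+1}$. If row $t$ of $u_{j+1}^n$ is zero, so is row $t+1$ of $u_j^{n+1}$. Thus row $t$ of $u_j^n$ is zero for $n\geqslant N_{j+t}+t$. This proves the first assertion.

Now let $\{x_n\}$ be any sequence in $C$, and fix $A\in\mathcal A_j$. The $j$th components of $T^nx_n$ tend to $0$ coordinatewise. They are dominated by $\omega$, which is summable on $A$, so their sums over $A$ tend to $0$. By Remark 1, $T^nx_n-s(x_n)p\to0$ weakly. Since $\{x_n\}$ was arbitrary, (5) follows. □

**Theorem 1** *Let $k_n>1$ with $k_n\to1$. The space $X$ has an equivalent norm $\|\cdot\|$ with the following properties.*

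(i) *It satisfies Opial's condition, and the unit vector basis has suppression constant $1$.*

(ii) *$\|T^nx-T^nx'\|\leqslant k_n\|x-x'\|$ for all $x,x'\in C$ and $n\geqslant1$. The mapping $T$ is asymptotically regular, and $p$ is its only fixed point.*

(iii) *For every $x_1\in C\setminus\{p\}$, the orbit $\{T^nx_1\}$ converges weakly to a point which is not fixed. So does the sequence of Algorithm 1, whenever $\sum_n(\alpha_n+\beta_n+\gamma_n)=\infty$.*

(iv) *The hyperplane $X_0$ is locally uniformly convex, and $I-T$ fails to be demiclosed at $0$ already on the invariant set $C\cap X_0$.*

*Proof*: Enumerate the coordinate functionals other than $s$ as $\ell_1,\ell_2,\dots$, and let $Q_m$ be the projection which deletes the first $m$ of these coordinates. Choose $n_m$ so large that $\ell_1,\dots,\ell_m$ belong to the first $n_m$ components and $\ell_m$ vanishes on $T^n(C)$ for $n\geqslant n_m$. Put

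$$w_m=2^{-m-1}\min\{1,\ k_1^2-1,\dots,k_{n_m}^2-1\}$$

and

$$\|x\|^2=|x|^2+s(x)^2+\sum_mw_m\big(\ell_m(x)^2+|Q_mx|^2\big).\tag{7}$$

This is an equivalent norm, and coordinate projections do not increase it.

(i) Let $z_i\to0$ weakly and $z\neq0$. Let $\varrho$ be one of the seminorms $|\cdot|$ or $|Q_m\cdot|$. For a finite set $E$ of coordinates,

$$\varrho(z_i+z)\geqslant\varrho\big(P_{E^c}(z_i+z)\big)\geqslant\varrho(z_i)-|P_Ez_i|-|P_{E^c}z|.$$

Letting $i\to\infty$ and then enlarging $E$, we get $\liminf_i\big(\varrho(z_i+z)^2-\varrho(z_i)^2\big)\geqslant0$. The series in (7) converges uniformly on bounded sets, so

$$\liminf_i\big(\|z_i+z\|^2-\|z_i\|^2\big)\geqslant s(z)^2+\sum_mw_m\ell_m(z)^2>0.$$

This gives Opial's condition.

(ii) Let $h=x-x'$ and $h_n=T^nx-T^nx'$. Then $s(h_n)=s(h)$, and Lemma 1 gives

$$|h_n|\leqslant\sup_{j>n}|h|_j\leqslant|h|.\tag{8}$$

If $n_m\leqslant n$, then $\ell_m(h_n)=0$ and $|Q_mh_n|\leqslant\sup_{j>n}|h|_j\leqslant|Q_mh|$. For the remaining $m$, we use $\ell_m(h_n)^2+|Q_mh_n|^2\leqslant2|h|^2$. Hence

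$$\|h_n\|^2\leqslant\|h\|^2+2|h|^2\sum_{m:\,n_m>n}w_m\leqslant k_n^2\|h\|^2.$$

For $x'=Tx$ we have $h\in X_0$, so $|h|_j\to0$. Then (8) gives asymptotic regularity.

By (5), every fixed point has the form $sp$. Clearly $Tp=p$. If $s<1$, choose $j$ with $\kappa_j>s$. Then $m_0>0$ in (3) for $x=sp$, so $T(sp)\neq sp$.

(iii) Let $s=s(x_1)$. Since $x_1\neq p$, the definition of $C$ gives $s<1$. By (5), $T^nx_1\to sp$ weakly.

All the points in (1) have the same coordinate $s$. Fix $\ell\in X^*$, let $\varepsilon_n$ be the supremum in (5), and put $\sigma_n=\alpha_n+\beta_n+\gamma_n$. Then

$$|\ell(x_{n+1}-sp)|\leqslant(1-\sigma_n)|\ell(x_n-sp)|+\sigma_n\varepsilon_n .$$

Since $\sum_n\sigma_n=\infty$ and $\varepsilon_n\to0$, it follows that $x_n\to sp$ weakly.

(iv) The orbit of $0$ lies in $C\cap X_0$, and (ii) and (iii) show that it violates demiclosedness.

Suppose that $x,x_i\in X_0$ and $2\|x\|^2+2\|x_i\|^2-\|x+x_i\|^2\to0$. Each term of (7) makes a nonnegative contribution to this expression. Hence $\ell_m(x_i)\to\ell_m(x)$ and $|Q_mx_i|\to|Q_mx|$ for every $m$. Therefore $\limsup_i|x_i-x|\leqslant2|Q_mx|$, which tends to $0$ as $m\to\infty$. So $X_0$ is locally uniformly convex. □

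**Remark 2** With $k_n=1+\varepsilon2^{-n}$, the mapping $T$ is uniformly $(1+\varepsilon)$-Lipschitzian and satisfies the summability hypotheses of Ref. 7. Thus uniform convexity cannot simply be deleted from Theorems 1 and 2 of that paper, even if the iteration is already known to converge weakly.

We next show how it can be weakened.

**Theorem 2** *Let $X$ be a Banach space satisfying Opial's condition and one of the following:*

(a) *$X$ is isomorphic to a uniformly convex space;*

(b) *$X$ has a basis with suppression constant $1$ and unconditional constant $L<2$.*

*Let $C\subset X$ be nonempty, closed and convex, and let $T:C\to C$ be uniformly continuous and total asymptotically nonexpansive. Then $I-T$ is demiclosed at $0$.*

*Proof*: After a translation, suppose that $x_i\to0$ weakly in $C$ and $\|x_i-Tx_i\|\to0$. Uniform continuity gives $\|x_i-T^nx_i\|\to0$ for each $n$. The function

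$$\phi(y)=\limsup_i\|x_i-y\|$$

is convex and continuous on $X$. By Opial's condition, $0$ is its only minimizer.

Let $B=\{y\in C:\phi(y)\leqslant\phi(0)+1\}$, let $D$ be the diameter of $B\cup\{x_i\}$, and put $\varepsilon_n=\nu_n\zeta(D)+\mu_n$. For $y,y'\in B$,

$$\|T^ny-T^ny'\|\leqslant\|y-y'\|+\varepsilon_n,\qquad\phi(T^ny)\leqslant\phi(y)+\varepsilon_n.\tag{9}$$

Call a sequence $\{y_m\}\subset C$ *minimizing* if $\phi(y_m)\to\phi(0)$. The class of minimizing sequences is closed under convex combinations and under application of $T^{n_m}$ with $n_m\to\infty$.

In case (a), minimizing sequences are weakly null, by reflexivity and weak lower semicontinuity of $\phi$. In case (b), they are coordinatewise null. Indeed, for finite sets $E\subset F$, deleting the coordinates in $F\setminus E$ gives $\phi(P_Ey)\leqslant\phi(y)+\|P_{F^c}y\|$. Thus $\phi(P_Ey)\leqslant\phi(y)$, and every cluster point of the bounded finite-dimensional sequence $\{P_Ey_m\}$ is $0$. In both cases, the norm is lower semicontinuous for the stated convergence.

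Let $\{y_m\}$ be minimizing and $n_m\to\infty$. For fixed $k$, the sequence $\{T^{k+n_m}y_m\}$ is minimizing, so

$$\|T^k0\|\leqslant\liminf_m\|T^{k+n_m}y_m-T^k0\|\leqslant\liminf_m\|T^{n_m}y_m\|+\varepsilon_k .$$

Writing $r=\limsup_k\|T^k0\|$, we obtain

$$r\leqslant\liminf_m\|T^{n_m}y_m\|.\tag{10}$$

It suffices to prove that $r=0$. Then $T^n0\to0$, and continuity gives $T0=0$.

*Case* (a). By Pisier's renorming theorem [20] and Xu's inequality [21], there are an equivalent norm $|\cdot|$ and constants $q>1$, $c>0$ with the following property: each $x$ admits $\ell_x\in X^*$ such that

$$|x+v|^q\leqslant|x|^q+\ell_x(v)+c|v|^q\qquad(v\in X).\tag{11}$$

Fix $0<\lambda<1$ and $k\geqslant2$, and let $My=\lambda y$. For $t_1<\dots<t_k$, put

$$F=T^{t_1}MT^{t_2-t_1}M\cdots MT^{t_k-t_{k-1}}0.$$

Write $\operatorname{Lim}$ for the iterated limit $\lim_{t_1}\cdots\lim_{t_k}$ along a free ultrafilter. In this limit all the exponents tend to infinity, so all intermediate points eventually lie in $B$. By (10), $r\leqslant\operatorname{Lim}\|F\|$.

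Let $F_i$ be the same expression formed from the list with $t_i$ omitted. For $i<k$, this deletes the $i$th factor $M$. For $i=k$, it replaces the innermost point $T^{t_k-t_{k-1}}0$ by $0$. Hence (9) gives $\operatorname{Lim}\|F-F_i\|\leqslant d_i$, where

$$d_i=D(1-\lambda)\lambda^{i-1}\quad(i<k),\qquad d_k=D\lambda^{k-1}.$$

Let $w_i$ be the iterated weak limit of $F$ in the variables $t_{i+1},\dots,t_k$. Then $w_k=F$, and $w_0=0$ because $\phi(w_0)\leqslant\phi(0)$.

Let $v_i$ be the corresponding weak limit of $F_i$. It does not depend on $t_i$. Weak lower semicontinuity of the norm therefore bounds both $\operatorname{Lim}\|w_i-v_i\|$ and $\operatorname{Lim}\|w_{i-1}-v_i\|$ by $d_i$. Thus $\operatorname{Lim}\|w_i-w_{i-1}\|\leqslant2d_i$.

Since $w_i-w_{i-1}$ is weakly null in $t_i$, inequality (11) gives

$$\operatorname{Lim}|w_i|^q\leqslant\operatorname{Lim}|w_{i-1}|^q+c\operatorname{Lim}|w_i-w_{i-1}|^q .$$

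Summing, we obtain a constant $c'$, independent of $\lambda$ and $k$, with

$$r^q\leqslant c'\sum_id_i^q\leqslant c'D^q\big((1-\lambda)^{q-1}+\lambda^{(k-1)q}\big).$$

Let $k\to\infty$ and then $\lambda\to1$. It follows that $r=0$.

*Case* (b). For $n_0<n_1<n_2$, put $e_i=T^{n_i}0$ for $i=0,1,2$, and $e_i'=T^{n_i-n_0}0$ for $i=1,2$. Since $T^n0\to0$ coordinatewise, we can let $n_0$, $n_1-n_0$ and $n_2-n_1$ tend to infinity in such a way that:

- there is a partition $E_0,E_1,E_2$ of the coordinates with $\|P_{E_i^c}e_i\|=o(1)$;
- $e_1'$ and $e_2'$ are within $o(1)$ of disjointly supported vectors.

By (9), $\|e_1'-e_2'\|\leqslant r+o(1)$, and hence $\|e_1'+e_2'\|\leqslant Lr+o(1)$. The point $w=T^{n_0}\big(\tfrac12(e_1'+e_2')\big)$ therefore satisfies

$$\|w-e_0\|\leqslant\tfrac12Lr+o(1),\qquad\|w-e_i\|\leqslant\tfrac12r+o(1)\quad(i=1,2).$$

Since $2w=\sum_{i=0}^2P_{E_i^c}w$, we have $2\|w\|\leqslant\sum_i\|w-e_i\|+o(1)$. Now (10) yields $2r\leqslant(1+L/2)r$. As $L<2$, we get $r=0$. □

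The basis in Theorem 1 has unconditional constant at most $2$. So the condition $L<2$ cannot be replaced by $L\leqslant2$.

**Corollary 1** *In case* (a) *of Theorem 2, suppose also that $T$ has a fixed point, that $\sum_n(\mu_n+\nu_n)<\infty$, and that $\sup_{t>0}\zeta(t)/t<\infty$. If the sequence of Algorithm 1 satisfies $\|x_n-Tx_n\|\to0$, then it converges weakly to a fixed point.*

*Proof*: Under these hypotheses, $\lim_n\|x_n-z\|$ exists for every fixed point $z$, by Lemma 2 of Ref. 7. Thus $\{x_n\}$ is bounded. By Theorem 2, its weak subsequential limits are fixed points, and by Opial's condition they coincide. Reflexivity completes the proof. □

We turn to reflexive spaces. Give $\Omega=[-1,1]^{\mathbb N}$ the product of the uniform probability measures, and let

$$K=\Big\{f\in L_1(\Omega):|f|\leqslant1,\ \int f=0\Big\}.$$

This set is convex and weakly compact. Let $E_t$ be the conditional expectation given the coordinates $s_{t+1},s_{t+2},\dots$, with $E_0=I$. Put $t_n=\lceil\sqrt n\,\rceil$, $\pi_n=\sqrt{t_n/(t_n+n)}$ and

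$$N_n(h)=\pi_n\|h\|_1+(1-\pi_n)\|E_{t_n}h\|_1 .$$

By reverse martingale convergence and the zero-one law, $N_n(f)\to0$ for every $f\in K$.

**Lemma 3** *There is a mapping $S:K\to K$ such that $|Sf|=1$ almost everywhere for every $f\in K$, and*

$$\|S^nf-S^nf'\|_1\leqslant N_n(f-f')\qquad(f,f'\in K),\tag{12}$$

$$\lim_n\ \sup_{f\in K}\Big|\int gS^nf\Big|=0\qquad(g\in L_2).\tag{13}$$

*In particular, $S$ has no fixed point.*

*Proof*: Put $Uf(s_1,s_2,\dots)=f(s_2,s_3,\dots)$ and $Rf=\operatorname{sign}(Uf-s_1)$. Integration in $s_1$ shows that $R$ maps $K$ into $K$, preserves $L_1$ distances, and satisfies $E_{t+1}Rf=UE_tf$ for $t\geqslant0$. Let $\rho_j=\sqrt{j/(j+1)}$ and define

$$V=\sum_{t\geqslant0}(\rho_{t+1}-\rho_t)E_t,\qquad S=RV.$$

Fix $t\geqslant1$ and let $h_k=S^kf-S^kf'$. Since $V$ is a contraction commuting with the conditional expectations,

$$\|E_{t+k+1}h_{k+1}\|_1=\|E_{t+k}Vh_k\|_1\leqslant\|E_{t+k}h_k\|_1\leqslant\dots\leqslant\|E_th_0\|_1 .$$

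Splitting the sum which defines $V$ at the index $t+k$, we get

$$\|h_{k+1}\|_1=\|Vh_k\|_1\leqslant\rho_{t+k}\|h_k\|_1+(1-\rho_{t+k})\|E_th_0\|_1 .$$

As $\prod_{k=0}^{n-1}\rho_{t+k}=\sqrt{t/(t+n)}$, iteration with $t=t_n$ gives (12).

The projections $P_j=E_{j-1}-E_j$ decompose the mean-zero part of $L_2$ orthogonally, and $P_{j+1}Sf=\rho_jUP_jf$. Put $q_n(f)=\|P_1S^nf\|_2^2$. Then $\|P_jS^nf\|_2^2=q_{n+1-j}(f)/j$ for $j\leqslant n$. Since $\|S^nf\|_2=1$ for $n\geqslant1$, we have

$$\sum_{j=1}^n\frac{q_{n+1-j}(f)}j\leqslant1,\qquad
q_{n+1}(f)=\sum_{j\geqslant1}\frac{\|P_jS^nf\|_2^2}{j+1}\leqslant\sum_{j=1}^n\frac{q_{n+1-j}(f)}{j(j+1)}+\frac1{n+2}.\tag{14}$$

Let $q=\limsup_n\sup_fq_n(f)$, and choose $n_i\to\infty$ and $f_i$ with $q_{n_i+1}(f_i)\to q$. The weights $1/(j(j+1))$ are positive and sum to $1$. So the second part of (14) forces $q_{n_i+1-j}(f_i)\to q$ for each $j$. The first part then gives $q\sum_{j\leqslant J}1/j\leqslant1$ for every $J$, whence $q=0$.

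Thus $\sup_f\|P_jS^nf\|_2\to0$ for every $j$, which proves (13). A fixed point would be $0$ by (13), contrary to $|Sf|=1$. □

**Theorem 3** *Let $\zeta$ be a gauge with $\zeta(t)/t\to\infty$ as $t\to0$, and let $\{\nu_n\}$ be any positive null sequence. There are a reflexive Banach space $X$, a nonempty bounded closed convex set $C\subset X$, and a mapping $T:C\to C$ without fixed points such that*

$$\|T^nu-T^nv\|\leqslant\|u-v\|+\nu_n\min\{1,\zeta(\|u-v\|)\}\qquad(u,v\in C,\ n\geqslant1).\tag{15}$$

*Proof*: Write $\xi=\min\{1,\zeta\}$. We may assume that $\{\nu_n\}$ is nonincreasing. Choose positive numbers $\tau_m$ decreasing strictly to $0$, and then $\eta_m>0$, such that

$$2t\leqslant\pi_{m+1}\nu_m\xi(t)\quad(0\leqslant t\leqslant\tau_m),\qquad2\eta_m\leqslant\min\{\tau_m,\nu_m\xi(\tau_m)\}.\tag{16}$$

Let $G_n$ be the set of functions $\pi_ng'+(1-\pi_n)E_{t_n}g''$, where $g',g''$ lie in the unit ball of $L_\infty$. It is weak* compact, and $N_n(h)=\max_{g\in G_n}|\int gh|$. Let $\Gamma=\bigsqcup_nG_n$, and define $J:K\to C_0(\Gamma)$ by

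$$Jf(n,g)=\theta_n\Big(\int gf\Big),\qquad\theta_n(a)=\operatorname{sign}(a)(|a|-\eta_n)^+ .$$

The function $Jf$ vanishes at infinity because $N_n(f)\to0$. Also $\|Jf-Jf'\|_\infty\leqslant\|f-f'\|_1$. By Remark 1, $J$ is weakly sequentially continuous. Hence $J(K)$ is weakly compact, and so is its closed convex hull $C$.

For a finite convex combination $u=\sum_i\lambda_iJf_i$, put $bu=\sum_i\lambda_if_i$. Since $|\theta_n(a)-a|\leqslant\eta_n$, any two such combinations satisfy

$$\pi_n\|bu-bv\|_1\leqslant N_n(bu-bv)\leqslant\delta+2\eta_n,\qquad\delta=\|u-v\|_\infty.\tag{17}$$

By (16), $\eta_n/\pi_n\to0$. So $b$ is well defined and uniformly continuous. It extends to a mapping $b:C\to K$ satisfying (17), with $bJf=f$. Using (17) with the index $m+1$, together with (16), we get

$$\|bu-bv\|_1\leqslant\frac{2\delta}{\pi_{m+1}}\leqslant\nu_m\xi(\delta)\qquad\text{if }\tau_{m+1}\leqslant\delta<\tau_m.\tag{18}$$

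Define $T=JSb$. Then $T^n=JS^nb$. If $Tu=u$, then $bu$ is fixed by $S$, so $T$ has no fixed point. We claim that

$$\|T^nu-T^nv\|_\infty\leqslant N_n(bu-bv)\leqslant\delta+\nu_n\xi(\delta).\tag{19}$$

The first inequality follows from (12). If $\delta\geqslant\tau_n$, the second follows from (16) and (17). If $0<\delta<\tau_n$, it follows from (18), applied with some $m\geqslant n$.

It remains to pass to a reflexive norm. Put

$$W_n=\Big\{\frac{T^nu-T^nv}{\delta+\nu_n\xi(\delta)}:\ u,v\in C,\ \delta=\|u-v\|_\infty>0\Big\},\qquad W=C\cup\bigcup_nW_n .$$

By (19), $W$ lies in the unit ball of $C_0(\Gamma)$. We check that every sequence in $\bigcup_nW_n$ has a weakly convergent subsequence. After passing to a subsequence, one of three cases occurs.

- The index $n$ is constant and $\delta$ is bounded away from $0$. The sequence then lies in a multiple of the weakly compact set $C-C$.
- The index $n$ is constant and $\delta\to0$. By (18), the norms are at most $\nu_m/\nu_n$ with $m\to\infty$, so they tend to $0$.
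- The index $n$ tends to infinity. For each fixed $(m,g)\in\Gamma$, (13) gives $|\int gS^nf|\leqslant\eta_m$ for all $f\in K$ and all large $n$. Then $T^nu(m,g)=0$ for all $u\in C$, and the sequence is weakly null by Remark 1.

Thus $W$ is relatively weakly compact.

The theorem of Davis, Figiel, Johnson and Pełczyński [22] states that a relatively weakly compact subset of a Banach space lies in the unit ball of a reflexive Banach space continuously included in that space. Apply it to $W$, and call the resulting space $Z$. Let $X$ be $Z$ with the equivalent norm

$$\|u\|=\max\{\|u\|_Z,\|u\|_\infty\}.$$

Then $W$ lies in the unit ball of $X$, and $C$ is bounded, closed and convex in $X$. For $u,v\in C$, we have $\|T^nu-T^nv\|\leqslant\delta+\nu_n\xi(\delta)$ with $\delta\leqslant\|u-v\|$. Since $\xi$ is nondecreasing, (15) follows. □

**Remark 3** The mapping in Theorem 3 is uniformly continuous, and it satisfies Definition 1 in two ways. It does so with the prescribed gauge $\zeta$ and no additive errors. It also does so with the gauge $t\mapsto t$, no multiplicative errors, and additive errors as small as one wishes. In particular, conditions (i) and (ii) of Lemma 2 in Ref. 7 do not ensure a fixed point on a bounded closed convex subset of a reflexive space.

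## REFERENCES

1. Opial Z (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull Am Math Soc* **73**, 591–7.
2. Goebel K, Kirk WA (1972) A fixed point theorem for asymptotically nonexpansive mappings. *Proc Am Math Soc* **35**, 171–4.
3. Bose SC (1978) Weak convergence to the fixed point of an asymptotically nonexpansive map. *Proc Am Math Soc* **68**, 305–8.
4. Schu J (1991) Weak and strong convergence to fixed points of asymptotically nonexpansive mappings. *Bull Aust Math Soc* **43**, 153–9.
5. Suantai S (2005) Weak and strong convergence criteria of Noor iterations for asymptotically nonexpansive mappings. *J Math Anal Appl* **311**, 506–17.
6. Nilsrakoo W, Saejung S (2006) A new three-step fixed point iteration scheme for asymptotically nonexpansive mappings. *Appl Math Comput* **181**, 1026–34.
7. Zuo Z (2014) Convergence of three-step iterations for total asymptotically nonexpansive mappings in uniformly convex Banach spaces. *ScienceAsia* **40**, 301–5.
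8. Alber YaI, Chidume CE, Zegeye H (2006) Approximating fixed points of total asymptotically nonexpansive mappings. *Fixed Point Theory Appl* **2006**, 10673.
9. Xu HK (1991) Existence and convergence for fixed points of mappings of asymptotically nonexpansive type. *Nonlinear Anal* **16**, 1139–46.
10. Lin PK, Tan KK, Xu HK (1995) Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings. *Nonlinear Anal* **24**, 929–46.
11. Deng C, Zhang J, Cui Y (2012) Fixed point theorems and demiclosedness principle for mappings of asymptotically nonexpansive type in Banach spaces. *Fixed Point Theory Appl* **2012**, 37.
12. OpenAI (2026) Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math.
13. Wiśnicki A (2012) The super fixed point property for asymptotically nonexpansive mappings. arXiv:1203.6635.
14. Lim TC (1980) Asymptotic centers and nonexpansive mappings in conjugate Banach spaces. *Pac J Math* **90**, 135–43.
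15. Lin PK (1985) Unconditional bases and fixed points of nonexpansive mappings. *Pac J Math* **116**, 69–76.
16. Kalton NJ, Randrianarivony NL (2008) The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$. *Math Ann* **341**, 223–37.
17. Alspach DE (1981) A fixed point free nonexpansive map. *Proc Am Math Soc* **82**, 423–4.
18. Erdős P, Feller W, Pollard H (1949) A property of power series with positive coefficients. *Bull Am Math Soc* **55**, 201–4.
19. Kalton NJ (2007) Coarse and uniform embeddings into reflexive spaces. *Q J Math* **58**, 393–414.
20. Pisier G (1975) Martingales with values in uniformly convex spaces. *Israel J Math* **20**, 326–50.
21. Xu HK (1991) Inequalities in Banach spaces with applications. *Nonlinear Anal* **16**, 1127–38.
22. Davis WJ, Figiel T, Johnson WB, Pełczyński A (1974) Factoring weakly compact operators. *J Funct Anal* **17**, 311–27.
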